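\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uy}{\underline{y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Convergence in Expectation and Sharp Rates for\\ Tamed Mirror Descent in Risk Budgeting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tamed stochastic Mirror Descent algorithm of Arnaiz Iglesias, Cetingoz and Frikha for risk budgeting portfolios. Their convergence rate is almost sure and slower than $n^{-1/2}$, and they leave open a bound in expectation and a central limit theorem. We prove both for the same recursion. Under their second moment condition, and without any smoothness, we obtain a non-asymptotic $L^1$ bound whose constant is polynomial in the parameters of the problem. If the Hessian $A$ at the optimum is non-degenerate and the gradient noise, of covariance $\Sigma$, has a moment of order $p>2$, the plain average of the iterates is asymptotically normal. Its expected error is then equivalent to $\tr(A^{-1}\Sigma)/(2n)$ for steps of order $n^{-a}$ with $1/2<a<1-1/p$. This range cannot be enlarged: for Expected Shortfall with Student-t returns having $\nu>2$ degrees of freedom, the expected error is of order $1/n$ if and only if $a<1-1/\nu$.

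\medskip
\noindent\textbf{Keywords:} Risk budgeting, Mirror Descent, stochastic approximation, averaging, heavy tails.

\medskip
\noindent\textbf{MSC:} 62L20, 65C05, 90C15, 91G60.
\end{abstract}

\section{Introduction}

A risk budgeting investor fixes the share of total risk that each asset should carry and looks for the long-only portfolio that realises these shares \cite{MRT,Roncalli}. For a positively homogeneous and sub-additive risk measure, this portfolio is obtained by normalising the minimiser of a convex function, the sum of a risk term and a logarithmic barrier \cite{CFG}.

For volatility, the minimiser can be computed by Newton's method \cite{Spinu}, and a fixed point approach was recently proposed in \cite{FU}. For Expected Shortfall (ES), simulation methods are developed in \cite{CPT} and statistical inference in \cite{APTZ}. Many risk measures are minima of expectations over an auxiliary variable $\xi$, as in the Rockafellar--Uryasev formula \cite{RU}. Risk budgeting then amounts to minimising an expectation $h(z)$ over pairs $z=(\xi,y)$, where $y$ is the vector of unnormalised weights \cite{CFG}.

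The gradient of $h$ is singular at the boundary of the orthant. Arnaiz Iglesias, Cetingoz and Frikha \cite{ACF} tame it by the factor $\kappa(y)=1\wedge\min_i y_i$ and run a stochastic Mirror Descent (SMD) algorithm with square summable steps $(\gamma_k)$.\footnote{Numbered statements of \cite{ACF} refer to the arXiv version of November 2024. We have not compared it with the journal version.} Their main result, \cite[Theorem~3.2]{ACF}, states that the iterates $z^k$ converge a.s.\ to the minimiser $z^\star$, and that their step-weighted average $\bar z^n$ satisfies
\[
h(\bar z^n)-h(z^\star)=O(1/S_n)\quad\text{a.s.},\qquad S_n=\gamma_1+\dots+\gamma_n=o(\sqrt n).
\]
The random constant contains the factor $1/\min_k\kappa(y^k)$. For this reason a bound in expectation is left open in \cite[Remark~5]{ACF}. The conclusion of that paper also asks for a central limit theorem. We know of no later work on either question.

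We answer both, and improve the rate, without changing the recursion.
\begin{enumerate}[(1)]
\item Under weaker assumptions than those of \cite{ACF}, and for all bounded steps,
\[
\E[h(\bar z^n)-h(z^\star)]\le C\Big(1+\sum_{k\le n}\gamma_k^2\Big)\Big/S_n,
\]
with $C$ polynomial in the parameters. We also give higher moment and concentration bounds (Theorem~\ref{thm:L1}).
\item Assume a non-degenerate Hessian and a moment of order $p>2$, and let $\gamma_k=\gamma_1k^{-a}$ with $1/2<a<1$. Then the expected error of $\bar z^n$ is $O(1/S_n^2)$. The plain average $\tilde z^n$ is asymptotically normal, and for $a<1-1/p$ its expected error has order $1/n$, with an exact constant (Theorem~\ref{thm:fast}).
\item In the Student-t mixture model used in the experiments of \cite{ACF}, we find the exact range of $a$ for which the order $1/n$ holds, and the exponent of the error outside that range (Theorem~\ref{thm:sharp}).
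\end{enumerate}

There are two obstacles. First, the route to an $L^1$ bound indicated in \cite{ACF} is to control moments of $1/\min_k\kappa(y^k)$, and for Student-t returns all these moments are infinite. We work instead with the logarithm of the smallest weight. Second, the factor $\kappa$ multiplies the gradient in $y$ but not the derivative in $\xi$. As a result, the mean reversion property \cite[Lemma~3.2]{ACF}, on which the proof of their theorem rests, can fail (Remark~\ref{rem:counter}). We construct another Lyapunov function, which also supplies a proof of the a.s.\ convergence.

This function is a variant of the Moreau envelope. The use of such envelopes as potentials is due to Davis and Drusvyatskiy \cite{DD}, with Bregman versions in \cite{DDM,ZH}. What we add is a metric that depends on the comparison point, and an anchoring term that yields a drift proportional to the optimality gap itself. Our central limit theorem follows the method of Ruppert \cite{Ruppert} and Polyak and Juditsky \cite{PJ}, which was applied to the ES of a fixed portfolio in \cite{BFP}. The mean square estimates for averaged stochastic gradient descent in \cite{BM,GP} concern smooth objectives on a Euclidean space with at least four moments of the noise, so they do not apply here. Fast rates for objectives with a logarithmic barrier are known for dual averaging \cite{GKP,Zhao}. That is a different algorithm, and the barrier there acts on every variable, whereas it does not act on $\xi$.

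Section~\ref{sec:rb} recalls the problem. Section~\ref{sec:md} describes the algorithm, introduces the Lyapunov function and states the convergence theorems. Section~\ref{sec:student} treats the Student-t model. The longer proofs are in Appendix~\ref{sec:app}.

\medskip
\noindent\textbf{Notations:} $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the $\ell^1$ and $\ell^\infty$ norms. Products, quotients, exponentials and inequalities of vectors are taken coordinatewise. We write $\uy=\min_iy_i$, $t_+=\max(t,0)$, $t_-=(-t)_+$ and, for $t\ge0$, $\omega(t)=\min(t,t^2)$.

\section{The Risk Budgeting Problem}\label{sec:rb}

Let $X$ be the $\R^d$-valued vector of returns and $\rho$ a positively homogeneous, sub-additive risk measure. We assume that $r_\rho(y)=\rho(-\langle y,X\rangle)$ is continuous on $\R_+^d$ and positive away from the origin. Fix budgets $b\in(0,\infty)^d$ with $\|b\|_1=1$. A vector $u\in(0,\infty)^d$ with $\|u\|_1=1$ is a risk budgeting portfolio if
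\[
u_i\,\partial_ir_\rho(u)=b_i\,r_\rho(u),\qquad i=1,\dots,d.
\]
Given a convex, increasing, continuously differentiable $g:\R_+\to\R$, set
\[
\Gamma_g(y)=g(r_\rho(y))-\sum_{i=1}^db_i\log y_i,\qquad y\in(0,\infty)^d.
\]

\begin{theorem}[{\cite[Theorems 1 and 2]{CFG}}]
If $r_\rho$ is continuously differentiable on $(0,\infty)^d$, then $\Gamma_g$ has a unique minimiser $y^\star$, and $u^\star=y^\star/\|y^\star\|_1$ is the only risk budgeting portfolio.
\end{theorem}

Without differentiability, $\Gamma_g$ is still strictly convex and tends to $+\infty$ at the boundary and at infinity. Thus $y^\star$ and $u^\star$ remain well defined, and they are our targets in all cases.

\section{Mirror Descent Algorithm}\label{sec:md}

\subsection{Stochastic framework}

Let $L:\R^2\to\R$ be convex, with $L(\xi,-\langle y,X\rangle)$ integrable for all $(\xi,y)\in\R\times\R_+^d$. Suppose that, for $y\in(0,\infty)^d$,
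\[
g(r_\rho(y))=\min_{\xi\in\R}f(\xi,y),\qquad f(\xi,y)=\E[L(\xi,-\langle y,X\rangle)].
\]
Then $h(z)=f(z)-\sum_ib_i\log y_i$ has a minimiser $z^\star=(\xi^\star,y^\star)$ on $\R\times(0,\infty)^d$. We fix one and write
\[
\Delta(z)=h(z)-h(z^\star).
\]
Let $(L_\xi,L_x)$ be a Borel selection of subgradients of $L$. For $x\in\R^d$, put
\[
G(z,x)=\big(L_\xi(\xi,-\langle y,x\rangle),\,-x\,L_x(\xi,-\langle y,x\rangle)\big),\qquad \nabla H(z,x)=G(z,x)-(0,b/y).
\]
The coordinates of $G$ are $G_0,\dots,G_d$. With $\kappa(y)=\uy\wedge1$, the tamed gradient is
\[
T(z,x)=\big(G_0(z,x),\,\kappa(y)\nabla_yH(z,x)\big).
\]

Let $m>0$, $\cY=\{y\in(0,\infty)^d:\|y\|_1\le m\}$ and $\cZ=\Xi\times\cY$, where $\Xi$ is either $\R$ or a compact interval. For $t=(t_0,t')\in\R\times\R^d$, define
\[
\mathrm P_z(t)=\Big(\Pi_\Xi(\xi-t_0),\ \min\Big\{1,\frac m{\|ye^{-t'}\|_1}\Big\}\,ye^{-t'}\Big),
\]
where $\Pi_\Xi$ is the projection onto $\Xi$. Take a deterministic $z^0\in\cZ$, deterministic positive bounded steps $(\gamma_k)$, and i.i.d.\ copies $(X^k)$ of $X$, with natural filtration $(\cF_k)$. The SMD algorithm is
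\begin{equation}\label{eq:smd}
z^k=\mathrm P_{z^{k-1}}\big(\gamma_kT(z^{k-1},X^k)\big),\qquad k\ge1.
\end{equation}
For $\Xi=\R$ this is exactly the recursion (3.10) of \cite{ACF}. We allow a compact $\Xi$ only to cover further risk measures (Section~\ref{sec:examples}). Set
\[
S_n=\sum_{k=1}^n\gamma_k,\qquad V_n=\sum_{k=1}^n\gamma_k^2,\qquad
\bar z^n=\frac1{S_n}\sum_{k=1}^n\gamma_kz^{k-1},\qquad
\tilde z^n=\frac1n\sum_{k=1}^nz^{k-1}.
\]
For $p\ge2$ we consider the assumption
\begin{equation}\tag{A$_p$}
z^\star\in\cZ\qquad\text{and}\qquad\sigma_p:=\sup_{z\in\cZ}\E\big[\|G(z,X)\|_\infty^p\big]^{1/p}<\infty.
\end{equation}
The hypotheses of \cite[Theorem~3.2]{ACF} imply (A$_2$) with $\Xi=\R$. They also include differentiability and the uniqueness of $z^\star$, which (A$_2$) does not require.

Assume (A$_2$) from now on. For $z\in\cZ$, the vectors $\nabla f(z):=\E[G(z,X)]$ and $\nabla h(z):=\E[\nabla H(z,X)]$ are subgradients of $f$ and $h$. We write $\bar T(z)=\E[T(z,X)]$. Fix any
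\[
K\ge\max\Big\{2,\ m,\ \sigma_2,\ 1/\underline b,\ 1/\uy^\star,\ \exp\big(\sup_k\gamma_k\big)\Big\},
\]
and note that $d\le K$ and $1/m\le K$. Until the end of Section~\ref{sec:L1}, and in Appendices~\ref{app:env} and~\ref{app:L1}, \emph{the letter $C$ stands for a number $K^c$, where $c$ is an absolute constant that may change from line to line}.

The subgradients $\nabla f$ are bounded, and $(0,b/y^\star)$ is a subgradient of $f$ at $z^\star$. Also $b_i/y_i^2\ge K^{-3}$ on $\cY$. Hence, for $z,z'\in\cZ$,
\begin{align}
|f(z)-f(z')|&\le K\|z-z'\|_1,\label{eq:lip}\\
\Delta(z)&\ge\sum_{i=1}^db_i\Big(\frac{y_i}{y_i^\star}-1-\log\frac{y_i}{y_i^\star}\Big)\ge\frac{|y-y^\star|^2}{2K^3}.\label{eq:growth}
\end{align}
In particular, $u=y/\|y\|_1$ satisfies $\|u-u^\star\|_1^2\le4\|y-y^\star\|_1^2/\|y^\star\|_1^2\le C\Delta(z)$. Every bound on $\Delta$ below therefore bounds the squared error of the portfolio weights.

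\subsection{A Lyapunov function for the tamed gradient}\label{sec:lyap}

Let $D(v,y)=\sum_i(v_i\log(v_i/y_i)-v_i+y_i)$. The standard analysis of SMD \cite{NJLS} uses the potential $\frac12(\xi-\xi^\star)^2+D(y^\star,y)$ and needs $\langle z-z^\star,\bar T(z)\rangle\ge0$.

\begin{remark}\label{rem:counter}
This inequality is asserted in \cite[Lemma~3.2]{ACF}, but it does not always hold. Take $d=1$, the ES loss $L(\xi,x)=\xi+(x-\xi)_+/(1-\alpha)$, and $-X$ Gaussian with mean $4$ and variance tending to $0$. Then $z^\star\to(1,1/4)$. At $z=(1/2,1/16)$ we have $\bar T(z)\to(1,-1)$, so that $\langle z-z^\star,\bar T(z)\rangle\to-5/16$.
\end{remark}

Our potential has two parts. To describe a single step, fix $z\in\cZ$ and $0<\gamma\le\log K$, and write
\[
z^+=(\xi^+,y^+)=\mathrm P_z(\gamma T(z,X)),\qquad Y=1+\|G(z,X)\|_\infty .
\]
Then $\|T(z,X)\|_\infty\le Y$ and $\E[Y^2]\le4K^2$. The first part of the potential controls the approach to the boundary. Let
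\[
\delta=\frac1{12K^4},\qquad\ell(y)=\Big(\log\frac{3\delta}{\uy}\Big)_+ .
\]
The function $\ell$ vanishes near $y^\star$, and $\ell(y)\ge1$ when $\uy<\delta$.

\begin{lemma}\label{lem:boundary}
Let $B=K^2\kappa(y)Y-\kappa(y)/(K\uy)$. Then
\[
\log(1/\uy^+)\le\log(1/\uy)+\gamma B,\qquad|B|\le K^2Y,
\]
and $\E[B]\le-1/(2K)$ whenever $\ell(y)>0$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(y)$ and $t_i'=\gamma\kappa(G_i-b_i/y_i)$. Since $\gamma\kappa b_i/y_i\le\log K$, and $e^x\le1+Kx$ on $[0,\log K]$,
\[
\frac{\|ye^{-t'}\|_1}m\le\frac{e^{\gamma\kappa\|G\|_\infty}}m\sum_i(y_i+K\gamma\kappa b_i)\le\exp\big(\gamma\kappa(\|G\|_\infty+K^2)\big).
\]
Consequently, for every $i$,
\[
\log y_i^+\ge\log y_i+\frac{\gamma\kappa}{Ky_i}-K^2\gamma\kappa Y.
\]
The map $x\mapsto\log x+\gamma\kappa/(Kx)$ is nondecreasing on $[\kappa,\infty)$ because $\gamma\le K$. We may thus replace $y_i$ by $\uy$ on the right, which proves the first inequality. The second is clear. If $\ell(y)>0$, then $\kappa=\uy<1/(4K^4)$, and $\E[B]\le2K^3\kappa-1/K\le-1/(2K)$.
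\end{proof}

The second part deals with the different speeds of $\xi$ and $y$. Let
\[
\varepsilon=\frac\delta{4K},\qquad\lambda=\frac{\varepsilon\delta^2}{4K^3},\qquad\cZ_\delta=\{z\in\cZ:\uy\ge\delta\}.
\]
The set $\cZ_\delta$ is closed and convex, and it contains $z^\star$. For $z\in\cZ$, define
\begin{equation}\label{eq:Phi}
\Phi(z)=\min_{w=(\zeta,v)\in\cZ_\delta}\Big\{\varepsilon\Delta(w)+\frac{\lambda(\zeta-\xi^\star)^2}{2(1-\lambda)}+\frac{(\zeta-\xi)^2}2+\frac{D(v,y)}{\kappa(v)}\Big\}.
\end{equation}
The expression in braces is continuous in $(w,z)$ and coercive in $w$, locally uniformly in $z$. So $\Phi$ is continuous and there is a Borel choice of minimiser $(\zeta,v)=w(z)$. Put
\[
s(z)=\Big(\xi-\zeta,\ \frac{y-v}{\kappa(v)}\Big).
\]
The taming factor in \eqref{eq:Phi} is evaluated at the comparison point $v$, which stays fixed during a step. It cancels the factor $\kappa(y)$ in $T$ up to an error that is quadratic in $y-v$. The next lemma is proved in Appendix~\ref{app:env}.

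\begin{lemma}\label{lem:env}
For every $z\in\cZ$:
\begin{enumerate}[(i)]
\item $C^{-1}\big(|z-z^\star|^2+|s(z)|^2\big)\le\Phi(z)\le\frac12(\xi-\xi^\star)^2+KD(y^\star,y)$.
\item $\|z^+-z\|_1\le C\gamma Y$ and $\Phi(z^+)\le\Phi(z)-\gamma\langle s(z),T(z,X)\rangle+C\gamma Y\|z^+-z\|_1$.
\item $\langle s(z),\bar T(z)\rangle\ge\frac\lambda2\Delta(z)$ if $\uy\ge\delta$, and $\langle s(z),\bar T(z)\rangle\ge\lambda\Delta(\xi,y^\star)-C$ in all cases.
\end{enumerate}
\end{lemma}

\subsection{Convergence in expectation}\label{sec:L1}

Our first theorem answers the question of \cite[Remark~5]{ACF}. It is proved in Appendix~\ref{app:L1}.

\begin{theorem}\label{thm:L1}
Assume \textup{(A$_2$)}, and set
\[
R_0=(\xi^0-\xi^\star)^2+D(y^\star,y^0)+\log^2\kappa(y^0),\qquad Z_n=\max_{1\le j\le n}S_j\,\Delta(\bar z^j).
\]
The following hold for all $n\ge1$, with $C=K^c$ and $c$ an absolute constant.
\begin{enumerate}[(i)]
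\item $\E[Z_n]\le C(R_0+V_n)$. In particular,
\begin{equation}\label{eq:L1}
\E\big[h(\bar z^n)-h(z^\star)\big]\le C\,\frac{R_0+\sum_{k=1}^n\gamma_k^2}{\sum_{k=1}^n\gamma_k}.
\end{equation}
\item Under \textup{(A$_p$)}, $\|Z_n\|_{L^{p/2}}\le C\big(R_0+c_p(1+\sigma_p)^2V_n\big)$, where $c_p$ depends only on $p$. If, for some constant $\sigma_\infty$, $\|G(z,X)\|_\infty\le\sigma_\infty$ a.s.\ for every $z\in\cZ$, then
\[
\P\Big(Z_n>C\big(R_0+(1+\sigma_\infty)^2V_n\,x\big)\Big)\le e^{-x},\qquad x\ge1.
\]
\item If $\sum_k\gamma_k=\infty$, $\sum_k\gamma_k^2<\infty$ and $z^\star$ is the only minimiser of $h$, then $z^k\to z^\star$ a.s.
\end{enumerate}
\end{theorem}

\begin{remark}
For square summable steps, (i) shows that $\sup_nS_n\Delta(\bar z^n)$ is integrable. This contains the a.s.\ rate of \cite{ACF}. For a given horizon $n$, the steps $\gamma_k=n^{-1/2}$ give the bound $C(R_0+1)/\sqrt n$, with no logarithmic loss. For ES, $\sigma_2$ is bounded independently of $m$. The choice $m=\log n$ then gives $O(n^{-1/2}\log^cn)$ without any knowledge of $\|y^\star\|_1$. Our exponent $c$ is large, and we have not tried to reduce it.
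\end{remark}

\begin{remark}
The order $n^{-1/2}$ is optimal under \textup{(A$_2$)} alone, by the classical two-point argument. Take ES, $d=1$, $m=2$, and $-X$ Bernoulli with parameter $(1-\alpha)(1\pm t)$, where $t=\alpha/(4\sqrt n)$. One value of $K$ serves for all $n$. The two objectives satisfy $h_++h_-\ge2(y-\log y)\ge2$, $h_+(1,1)=1$ and $h_-(0,1)=1-t$. Hence $\Delta_++\Delta_-\ge t$ everywhere. The $\chi^2$ divergence of the first law from the second is at most $1/(3n)$. By Pinsker's inequality, the laws of the $n$-samples are within $1/2$ in total variation. Every estimator thus has expected error at least $t/4$ under one of them.
\end{remark}

\subsection{Fast rates and central limit theorem}

To go below $n^{-1/2}$, we add a local assumption.
\begin{itemize}
\item[(B)] The point $z^\star$ is interior to $\cZ$, the function $h$ has a Lipschitz continuous Hessian near $z^\star$, and $\partial^2_{\xi\xi}h(z^\star)>0$.
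\end{itemize}
The barrier has a positive definite Hessian in $y$ and $f$ is convex. Therefore (B) implies that $A=\nabla^2h(z^\star)$ is positive definite, and that $z^\star$ is the only minimiser. Let $\Sigma$ be the covariance matrix of $G(z^\star,X)$. The following theorem is proved in Appendix~\ref{app:fast}.

\begin{theorem}\label{thm:fast}
Assume \textup{(B)} and \textup{(A$_p$)} for some $p>2$. Let $\gamma_k=\gamma_1k^{-a}$ with $\gamma_1>0$ and $1/2<a<1$.
\begin{enumerate}[(i)]
\item There is a constant $C$ such that, for all $n\ge2$,
\[
\E\big[h(\bar z^n)-h(z^\star)\big]\le\frac C{S_n^2},\qquad
\E\big[h(\tilde z^n)-h(z^\star)\big]\le C\Big(\frac1n+\frac{\log n}{n^{p(1-a)}}\Big).
\]
\item $\sqrt n\,(\tilde z^n-z^\star)$ converges in law to $\mathcal N(0,A^{-1}\Sigma A^{-1})$.
\item If $a<1-1/p$, the second moments in (ii) converge as well, and
\begin{equation}\label{eq:exact}
\lim_{n\to\infty}n\,\E\big[h(\tilde z^n)-h(z^\star)\big]=\tfrac12\tr(A^{-1}\Sigma).
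\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The first bound in (i) is the square of the rate in \cite{ACF}, for the same average. Here $C$ may depend on all the data, and we do not track it. The limit in (ii) does not involve $\gamma_1$, $m$ or $\kappa$. It is also the limit law of the exact minimiser of the empirical objective \cite{Niemiro}, which is the usual benchmark for asymptotic efficiency \cite{PJ,DR}.
\end{remark}

\begin{remark}
Let $\tilde u^n=\tilde y^n/\|\tilde y^n\|_1$. By the delta method, $\sqrt n(\tilde u^n-u^\star)$ converges in law to $(I-u^\star\one^\top)\mathcal G_y/\|y^\star\|_1$, where $\mathcal G_y$ is the $y$-component of the limit in (ii) and $\one=(1,\dots,1)^\top$.
\end{remark}

\subsection{Some examples}\label{sec:examples}

All the examples in \cite{ACF} have the form
\[
L(\xi,x)=c_0\xi+\phi(x-\xi),\qquad\phi(t)=(c_+t_++c_-t_-)^\beta,\qquad g(x)=x^\beta,\qquad\beta\ge1.
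\]
ES at level $\alpha$ corresponds to $c_0=\beta=1$, $c_+=1/(1-\alpha)$ and $c_-=0$. The deviation measures correspond to $c_0=0$ and $c_\pm>0$. They include the mean absolute deviation ($\beta=1$), and volatility and variantiles ($\beta=2$).

If $\beta=1$, take $\Xi=\R$. If $\beta>1$, a case not covered by \cite[Theorem~3.2]{ACF}, take $\Xi$ compact. In both cases $\|G(z,X)\|_\infty$ is at most a constant times $(1+|X|)^\beta$ on $\cZ$. So (A$_p$) holds as soon as $z^\star\in\cZ$ and $X\in L^{p\beta}$.

Now let the law of $X$ be a finite mixture of multivariate Student-t laws, with weights $\pi_j>0$, locations $\mu_j$, positive definite scale matrices $\Lambda_j$ and degrees of freedom $\nu_j>\beta$. Put $\varsigma_j(y)=(y^\top\Lambda_jy)^{1/2}$, and let $f_j$ be the univariate Student-t density with $\nu_j$ degrees of freedom. Then
\[
f(\xi,y)=c_0\xi+\sum_j\pi_j\,\varsigma_j(y)^\beta F_j\Big(\frac{\xi+\langle y,\mu_j\rangle}{\varsigma_j(y)}\Big),\qquad F_j(x)=\int\phi(t)f_j(t+x)\,dt.
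\]
Each derivative of $f_j$ is bounded in absolute value by a multiple of $f_j$, so $F_j$ is smooth. Moreover $F_j''(x)=\int f_j(t+x)\,\phi''(dt)>0$. Hence (B) holds whenever $z^\star$ is interior to $\cZ$.

\section{A Sharp Threshold in the Student-t Model}\label{sec:student}

The condition $a<1-1/p$ has a simple cause. A loss of size $x$ at the first step multiplies the weights by a factor exponentially small in $x$. Their logarithms then recover at bounded speed on the time scale $S_n$. A single loss of order $S_n$ therefore spoils the first $n$ iterates. The next result, proved in Appendix~\ref{app:sharp}, shows that this mechanism determines the rate.

\begin{theorem}\label{thm:sharp}
Let $\rho$ be ES, and let $X$ be a Student-t mixture as in Section~\ref{sec:examples}, with $\nu=\min_j\nu_j>2$. Take $\Xi=\R$, $m>\|y^\star\|_1$ and $\gamma_k=\gamma_1k^{-a}$ with $1/2<a<1$.
\begin{enumerate}[(i)]
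\item $\E[\kappa(y^1)^{-t}]=\infty$ for every $t>0$.
\item If $a<1-1/\nu$, then \eqref{eq:exact} holds.
\item If $a\ge1-1/\nu$, then $n\,\E[\Delta(\tilde z^n)]\to\infty$ and $\E[\Delta(\tilde z^n)]=n^{-\nu(1-a)+o(1)}$. If $y^0$ is not proportional to $y^\star$, then also $\E\|\tilde u^n-u^\star\|_1^2=n^{-\nu(1-a)+o(1)}$.
\end{enumerate}
\end{theorem}

The three-asset model calibrated in \cite[Section~4.1]{ACF} has $\nu=2.6$, so the threshold is $8/13\approx0.615$. The two step exponents used there lie on opposite sides of it. With i.i.d.\ sampling, the expected error of $\tilde z^n$ has order $1/n$ for $a=0.55$, and is $n^{-0.65+o(1)}$ for $a=0.75$. The central limit theorem is the same in both cases and does not reveal this difference.

\section*{Conclusion}

The tamed SMD algorithm satisfies the classical $L^1$ bound for Mirror Descent under a second moment condition alone. With curvature at the optimum and slightly more than two moments, its plain average attains the rate $1/n$ in expectation, with the Polyak--Juditsky constant. This requires steps that decrease slowly enough for the tails of the returns, and for Student-t returns we have identified the exact requirement.

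We have not determined the best dependence of \eqref{eq:L1} on $K$. We also leave open whether the iterates converge a.s.\ when the constraint $\|y\|_1\le m$ is removed altogether.

\begin{thebibliography}{99}

\bibitem{ACF} M.~Arnaiz Iglesias, A.~R. Cetingoz and N.~Frikha. Mirror descent algorithms for risk budgeting portfolios. arXiv:2411.12323, 2024. Journal version: \emph{Mathematics of Operations Research}, doi:10.1287/moor.2024.0847.

\bibitem{APTZ} V.~Asimit, L.~Peng, R.~Tunaru and F.~Zhou. Risk budgeting under general risk measures. Preprint, \url{https://openaccess.city.ac.uk/id/eprint/33733/}.

\bibitem{BM} F.~Bach and E.~Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. \emph{Advances in Neural Information Processing Systems}, 24, 2011.

\bibitem{BFP} O.~Bardou, N.~Frikha and G.~Pag\`es. Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. \emph{Monte Carlo Methods and Applications}, 15(3):173--210, 2009.

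\bibitem{CFG} A.~R. Cetingoz, J.-D. Fermanian and O.~Gu\'eant. Risk budgeting portfolios: existence and computation. \emph{Mathematical Finance}, 34(3):896--924, 2024.

\bibitem{CT} G.~Chen and M.~Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. \emph{SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem{CPT} B.~F.~P. da Costa, S.~M. Pesenti and R.~S. Targino. Risk budgeting portfolios from simulations. \emph{European Journal of Operational Research}, 311(3):1040--1056, 2023.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1):207--239, 2019.

\bibitem{DDM} D.~Davis, D.~Drusvyatskiy and K.~J. MacPhee. Stochastic model-based minimization under high-order growth. arXiv:1807.00255, 2018.

\bibitem{DR} J.~C. Duchi and F.~Ruan. Asymptotic optimality in stochastic optimization. \emph{Annals of Statistics}, 49(1):21--48, 2021.

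\bibitem{FU} C.~Fassino and P.~Uberti. Some general results on risk budgeting portfolios. arXiv:2603.15511, 2026.

\bibitem{GP} S.~Gadat and F.~Panloup. Optimal non-asymptotic analysis of the Ruppert--Polyak averaging stochastic algorithm. \emph{Stochastic Processes and their Applications}, 156:312--348, 2023.

\bibitem{GKP} Y.~Gao, C.~Kroer and A.~Peysakhovich. Online market equilibrium with application to fair division. arXiv:2103.12936, 2021.

\bibitem{JR} S.~F. Jarner and G.~O. Roberts. Polynomial convergence rates of Markov chains. \emph{Annals of Applied Probability}, 12(1):224--247, 2002.

\bibitem{MRT} S.~Maillard, T.~Roncalli and J.~Teiletche. The properties of equally weighted risk contribution portfolios. \emph{Journal of Portfolio Management}, 36(4):60--70, 2010.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

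\bibitem{Niemiro} W.~Niemiro. Asymptotics for M-estimators defined by convex minimization. \emph{Annals of Statistics}, 20(3):1514--1533, 1992.

\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM Journal on Control and Optimization}, 30(4):838--855, 1992.

\bibitem{RS} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RU} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2(3):21--41, 2000.

\bibitem{Roncalli} T.~Roncalli. \emph{Introduction to Risk Parity and Budgeting}. CRC Press, 2013.

\bibitem{Ruppert} D.~Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.

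\bibitem{Spinu} F.~Spinu. An algorithm for computing risk parity weights. Technical report, 2013.

\bibitem{ZH} S.~Zhang and N.~He. On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization. arXiv:1806.04781, 2018.

\bibitem{Zhao} R.~Zhao. Dual averaging with non-strongly-convex prox-functions: new analysis and algorithm. arXiv:2504.03613, 2025.

\end{thebibliography}

\appendix
\section{Appendix}\label{sec:app}

\subsection{The envelope: proof of Lemma~\ref{lem:env}}\label{app:env}

Let $w=(\zeta,v)=w(z)$ and $w'=(\zeta',v')=z+\lambda(z^\star-z)$. Completing the square gives, for every $x\in\R$,
\begin{equation}\label{eq:square}
\frac{\lambda(x-\xi^\star)^2}{2(1-\lambda)}+\frac{(x-\xi)^2}2=\frac\lambda2(\xi-\xi^\star)^2+\frac{(x-\zeta')^2}{2(1-\lambda)}.
\end{equation}
We shall also use the standard bounds
\begin{equation}\label{eq:D}
\frac{\|y'-y\|_1^2}{2K}\le D(y',y)\le\sum_i\frac{(y_i'-y_i)^2}{y_i},\qquad y,y'\in\cY.
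\end{equation}
The first follows from Taylor's formula, since $\sum_ix_i^2/y_i\ge\|x\|_1^2/m$ on $\cY$. The second follows from $\log t\le t-1$.

\medskip
\noindent\emph{Step 1: Proof of (i).} Choosing the point $z^\star$ in \eqref{eq:Phi} gives the upper bound. By \eqref{eq:square}, \eqref{eq:growth} and \eqref{eq:D}, $\Phi(z)$ is at least each of
\[
\frac\lambda2(\xi-\xi^\star)^2,\qquad\frac12(\xi-\zeta)^2,\qquad\frac{\varepsilon|v-y^\star|^2}{2K^3},\qquad\frac{|v-y|^2}{2K}.
\]
Since $\kappa(v)\ge\delta$, the lower bound follows.

\medskip
\noindent\emph{Step 2: Proof of (ii).} Write $\gamma T(z,X)=(t_0,t')$. The point $y^+$ minimises $\langle t',\cdot\rangle+D(\cdot,y)$ on $\cY$. The three-point inequality \cite{CT} then reads
\[
D(y',y^+)\le D(y',y)+\langle t',y'-y^+\rangle-D(y^+,y),\qquad y'\in\cY.
\]
Taking $y'=y$ and using \eqref{eq:D} gives $\|y^+-y\|_1\le K\|t'\|_\infty$. As $|\xi^+-\xi|\le|t_0|$, this proves the first claim. Taking $y'=v$, and using the Euclidean version of the same inequality for $\xi$, we get
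\begin{align*}
D(v,y^+)&\le D(v,y)-\langle t',y-v\rangle+\|t'\|_\infty\|y^+-y\|_1,\\
\tfrac12(\zeta-\xi^+)^2&\le\tfrac12(\zeta-\xi)^2-t_0(\xi-\zeta)+|t_0|\,|\xi^+-\xi|.
\end{align*}
The second claim follows by using $w$ as a candidate in the definition of $\Phi(z^+)$.

\medskip
\noindent\emph{Step 3: Proof of (iii) when $\uy\ge\delta$.} In this case $w'\in\cZ_\delta$, so we may compare the values of \eqref{eq:Phi} at $w$ and $w'$. By \eqref{eq:square}, the quadratic terms are no larger at $\zeta'$ than at $\zeta$. Using the convexity of $h$, then \eqref{eq:D} and \eqref{eq:growth}, we obtain
\begin{equation}\label{eq:compare}
\begin{aligned}
\varepsilon\Delta(w)+\frac{D(v,y)}{\kappa(v)}
&\le\varepsilon\Delta(w')+\frac{D(v',y)}{\kappa(v')}\\
&\le\varepsilon(1-\lambda)\Delta(z)+\frac{\lambda^2|y-y^\star|^2}{\delta^2}
\le\varepsilon\Big(1-\frac\lambda2\Big)\Delta(z),
\end{aligned}
\end{equation}
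because $2K^3\lambda/\delta^2=\varepsilon/2$. Next, $\|\nabla_yh(z)\|_\infty\le K+1/\delta\le2/\delta$ and $|\kappa(y)-\kappa(v)|\le\|y-v\|_1$. Hence
\begin{align*}
\langle s(z),\bar T(z)\rangle
&=\langle z-w,\nabla h(z)\rangle+\frac{\kappa(y)-\kappa(v)}{\kappa(v)}\langle y-v,\nabla_yh(z)\rangle\\
&\ge\Delta(z)-\Delta(w)-\frac{2\|y-v\|_1^2}{\delta\,\kappa(v)}
\ge\Delta(z)-\Delta(w)-\frac{D(v,y)}{\varepsilon\,\kappa(v)},
\end{align*}
where the last step uses \eqref{eq:D} and $4K/\delta=1/\varepsilon$. By \eqref{eq:compare}, this is at least $\frac\lambda2\Delta(z)$.

\medskip
\noindent\emph{Step 4: Proof of (iii) in general.} Compare $w$ with $(\zeta',v)\in\cZ_\delta$. By \eqref{eq:square} and \eqref{eq:lip}, $\frac12(\zeta-\zeta')^2\le\varepsilon K|\zeta-\zeta'|$, so $|\zeta-\zeta'|\le1$. We also have $\xi-\zeta'=\lambda(\xi-\xi^\star)$, $\|y-v\|_1/\kappa(v)\le2K/\delta$ and $\|\bar T(z)\|_\infty\le2K$. Therefore, by convexity and \eqref{eq:lip},
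\begin{align*}
\langle s(z),\bar T(z)\rangle&\ge\lambda(\xi-\xi^\star)\partial_\xi f(z)-C\\
&\ge\lambda\big(f(\xi,y)-f(\xi^\star,y)\big)-C\ge\lambda\Delta(\xi,y^\star)-C.
\end{align*}
This completes the proof. \qed

\subsection{Convergence in expectation: proof of Theorem~\ref{thm:L1}}\label{app:L1}

\noindent\emph{Step 1: The drift inequality.} By \eqref{eq:lip}, $\Delta(z)\le\Delta(\xi,y^\star)+\ell(y)+C$. Since $\ell(y)\ge1$ when $\uy<\delta$, Lemma~\ref{lem:env}(iii) provides a number $C_1=K^c$ such that
\[
\langle s(z),\bar T(z)\rangle\ge\tfrac\lambda2\Delta(z)-C_1\ell(y),\qquad z\in\cZ.
\]
Set $\Psi(z)=\Phi(z)+KC_1\ell(y)^2$. The function $x\mapsto(x_+)^2$ is nondecreasing with a $2$-Lipschitz derivative. So Lemma~\ref{lem:boundary} gives $\ell(y^+)^2\le\ell(y)^2+2\gamma\ell(y)B+\gamma^2B^2$. Together with Lemma~\ref{lem:env}, this yields
\[
\Psi(z^+)\le\Psi(z)+\gamma I+C\gamma^2Y^2,\qquad I=-\langle s(z),T(z,X)\rangle+2KC_1\ell(y)B,
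\]
where $\E[I]\le-\frac\lambda2\Delta(z)$ and $|I|\le CY\sqrt{\Psi(z)}$.

Write $\Psi_k=\Psi(z^k)$ and $Y_k=1+\|G(z^{k-1},X^k)\|_\infty$. Centring $I$, and using $Y\ge1$ and $\E[Y]\le2K$, we find martingale differences $\eta_k$ such that
\begin{equation}\label{eq:drift}
\Psi_k\le\Psi_{k-1}-\tfrac\lambda2\gamma_k\Delta(z^{k-1})+\gamma_k\eta_k+C\gamma_k^2Y_k^2,\qquad|\eta_k|\le CY_k\sqrt{\Psi_{k-1}}.
\end{equation}
In particular $\sqrt{\Psi_k}\le\sqrt{\Psi_{k-1}}+C\gamma_kY_k$. Under (A$_p$), $\Psi_k$ and $\eta_k$ thus belong to $L^{p/2}$. Moreover $\Psi_0\le CR_0$ by Lemma~\ref{lem:env}(i). Summing \eqref{eq:drift} gives, for $j\le n$,
\begin{equation}\label{eq:W}
W_j:=\Psi_j+\frac\lambda2\sum_{k=1}^j\gamma_k\Delta(z^{k-1})\le\Psi_0+\sum_{k=1}^j\gamma_k\eta_k+CQ,\qquad Q=\sum_{k=1}^n\gamma_k^2Y_k^2.
\end{equation}
By convexity, $Z_n\le\sum_{k\le n}\gamma_k\Delta(z^{k-1})\le2W_n/\lambda$. Taking expectations in \eqref{eq:W} proves (i).

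\medskip
\noindent\emph{Step 2: Moments and concentration.} Let $W=\max_{0\le j\le n}W_j$, which is in $L^{p/2}$ by \eqref{eq:W}. The quadratic variation of the martingale in \eqref{eq:W} is at most $CWQ$. The Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities give
\[
\|W\|_{L^{p/2}}\le\Psi_0+c_pC\|W\|_{L^{p/2}}^{1/2}\|Q\|_{L^{p/2}}^{1/2}+C\|Q\|_{L^{p/2}}.
\]
Since $\|Q\|_{L^{p/2}}\le(1+\sigma_p)^2V_n$, Young's inequality proves the first part of (ii).

In the bounded case, let $\mathcal V=C^2(1+\sigma_\infty)^2V_n$, with $C\ge1$ as in \eqref{eq:drift}, and let $t=2\Psi_0+8\mathcal Vx$. Suppose that $W_j$ first exceeds $t$ at some $j\le n$. Then \eqref{eq:W} gives
\[
\sum_{k=1}^j\gamma_k\eta_k\one_{\{\Psi_{k-1}\le t\}}\ge t-\Psi_0-\mathcal V\ge t/2.
\]
The increments of this martingale have deterministic bounds whose squares sum to at most $\mathcal Vt$. The maximal Azuma--Hoeffding inequality gives $\P(W>t)\le e^{-t/(8\mathcal V)}\le e^{-x}$.

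\medskip
\noindent\emph{Step 3: Almost sure convergence.} By \eqref{eq:drift} and the Robbins--Siegmund theorem \cite{RS}, almost surely $\Psi_k$ converges to a finite limit and $\sum_k\gamma_k\Delta(z^{k-1})<\infty$. The first fact confines $(z^k)$ to a compact subset of $\cZ$. The second gives $\liminf_k\Delta(z^k)=0$. By uniqueness of the minimiser, a subsequence tends to $z^\star$, and $\Psi_k\to\Psi(z^\star)=0$ along it. Hence $\Psi_k\to0$, and $z^k\to z^\star$ by Lemma~\ref{lem:env}(i). \qed

\subsection{Fast rates: proof of Theorem~\ref{thm:fast}}\label{app:fast}

From now on, $c$ and $C$ are positive constants that may depend on the data, but not on $k$, $n$ or $z$. Put
\[
q=\min(p,3),\qquad\chi=\min\{(p-2)(1-a),\ 4a-2,\ a,\ aq-1\}\in(0,1),
\]
and $\omega_k=\omega(|z^k-z^\star|)$. We use two standard facts. First, martingale differences $d_k$ satisfy
\begin{equation}\label{eq:burk}
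\Big\|\sum_kd_k\Big\|_{L^p}^2\le C\sum_k\|d_k\|_{L^p}^2,
\end{equation}
by the inequalities of Burkholder and Minkowski. Second, for $t>0$ and nonnegative numbers $x_k$,
\begin{equation}\label{eq:chung}
x_k\le(1-c\gamma_k)x_{k-1}+C\gamma_kk^{-t}\ \text{ for large }k\quad\Longrightarrow\quad x_k=O(k^{-t}).
\end{equation}
This follows by induction, as $(1-c\gamma_k)(k/(k-1))^t\le1-c\gamma_k/2$ for large $k$.

\medskip
\noindent\emph{Step 1: A potential that is linear in $\ell$.} We first check that
\begin{equation}\label{eq:jump}
\|z^+-z\|_1\le C\min(\gamma Y,1).
\end{equation}
If $\Xi$ is compact, this follows from Lemma~\ref{lem:env}(ii). If $\Xi=\R$, we need in addition that $L_\xi$ is bounded. The map $\xi\mapsto L_\xi(\xi,x)$ is nondecreasing. Its limits at $\pm\infty$ are given by the recession function of $L$, so they do not depend on $x$ \cite[Theorem~8.5]{Rock}. By Fatou's lemma they are at most $\sigma_2$ in absolute value. This proves \eqref{eq:jump}.

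Assumption (B) and convexity give $\Delta(z)\ge c\,\omega(|z-z^\star|)$ on $\cZ$. As $\cY$ is bounded, Lemma~\ref{lem:env}(iii) implies that, for some constant $C_2>0$,
\[
\langle s(z),\bar T(z)\rangle\ge c\,\omega(|z-z^\star|)-C_2\one_{\{\uy<\delta\}}.
\]
Let $\varphi(x)=\int_0^x(t_+\wedge1)\,dt$ for $x\in\R$. This function is nondecreasing and satisfies $\varphi(x+e)\le\varphi(x)+\varphi'(x)e+\omega(|e|)$ and $(\varphi')^2\le2\varphi$. Define
\[
U(z)=\Phi(z)+2KC_2\,\varphi\big(\log(3\delta/\uy)\big).
\]
Since $U=\Phi$ near $z^\star$, Lemma~\ref{lem:env}(i) gives
\begin{equation}\label{eq:Usize}
|z-z^\star|^2\le CU(z),\qquad U(z)\wedge1\le C\omega(|z-z^\star|).
\end{equation}
By Lemmas~\ref{lem:boundary} and~\ref{lem:env} and by \eqref{eq:jump}, we have $U(z^+)\le U(z)+N$, where
\[
N=-\gamma\langle s(z),T(z,X)\rangle+2KC_2\gamma(\ell(y)\wedge1)B+C\omega(\gamma Y).
\]
Along the trajectory, with $U_k=U(z^k)$, this reads $0\le U_k\le U_{k-1}+N_k$, and
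\begin{equation}\label{eq:N}
\E[N_k|\cF_{k-1}]\le-c\gamma_k\omega_{k-1}+C\gamma_k^2,\qquad
|N_k|\le C\gamma_kY_k\sqrt{U_{k-1}}+C\omega(\gamma_kY_k).
\end{equation}
Because $\omega(t)\le t$ and $\omega(t)^2\le t^q$, assumption (A$_p$) yields
\begin{equation}\label{eq:Nmom}
\E[|N_k|^p|\cF_{k-1}]\le C\gamma_k^p(1+U_{k-1})^{p/2},\qquad
\E[N_k^2|\cF_{k-1}]\le C(\gamma_k^2U_{k-1}+\gamma_k^q).
\end{equation}

\medskip
\noindent\emph{Step 2: Moments of the potential.} We claim that
\begin{equation}\label{eq:Umom}
\sup_k\E[U_k^p]<\infty,\qquad\E[U_k]+\E[U_k^2]\le Ck^{-\chi}\quad(k\ge1).
\end{equation}
The idea of trading a bounded higher moment for polynomial decay is familiar from Markov chains \cite{JR}.

For $x\ge0$ and $x+e\ge0$, we have $(x+e)^p\le x^p+px^{p-1}e+C(x^{p-2}e^2+|e|^p)$. With \eqref{eq:N} and \eqref{eq:Nmom}, this gives $\E[U_k^p]\le(1+C\gamma_k^2)\E[U_{k-1}^p]+C\gamma_k^2$. The first claim follows since $\sum_k\gamma_k^2<\infty$.

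For the second moment, \eqref{eq:Usize}--\eqref{eq:Nmom} give
\[
\E[U_k^2|\cF_{k-1}]\le U_{k-1}^2-2c\gamma_kU_{k-1}(U_{k-1}\wedge1)+C\gamma_k^2U_{k-1}+C\gamma_k^q.
\]
Let $k$ be so large that $C\gamma_k\le c$. Separating the cases $x\ge C\gamma_k/c$ and $x<C\gamma_k/c$ shows that $C\gamma_k^2x\le c\gamma_kx(x\wedge1)+C^2\gamma_k^3/c$ for all $x\ge0$. Hence
\[
\E[U_k^2]\le\E[U_{k-1}^2]-c\gamma_k\E[U_{k-1}(U_{k-1}\wedge1)]+C\gamma_k^q.
\]
For $\theta\ge1$ and $x\ge0$, we have $x^2\le\theta x(x\wedge1)+\theta^{2-p}x^p$. We apply this with $\theta=ck\gamma_k$, which exceeds $1$ for large $k$, and obtain
\[
k\,\E[U_k^2]\le(k-1)\E[U_{k-1}^2]+C\big(k^{-(p-2)(1-a)}+k^{1-aq}\big).
\]
The last term is at most $Ck^{-\chi}$, and $\chi<1$. Summation gives $\E[U_k^2]\le Ck^{-\chi}$.

Finally, $x\wedge1\ge x-x^2$ and $\chi\le a$. So \eqref{eq:Usize} and \eqref{eq:N} imply
\[
\E[U_k]\le(1-c\gamma_k)\E[U_{k-1}]+C\gamma_kk^{-\chi},
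\]
and \eqref{eq:chung} completes the proof of \eqref{eq:Umom}.

\medskip
\noindent\emph{Step 3: Sums of the $\omega_k$.} Put $\hat N_k=N_k-\E[N_k|\cF_{k-1}]$. By \eqref{eq:N},
\begin{equation}\label{eq:tele}
c\gamma_k\omega_{k-1}\le U_{k-1}-U_k+C\gamma_k^2+\hat N_k.
\end{equation}
We have $\|\hat N_k\|_{L^p}\le C\gamma_k$ by \eqref{eq:Nmom} and \eqref{eq:Umom}. Summing \eqref{eq:tele} and using \eqref{eq:burk} gives
\begin{equation}\label{eq:sum1}
\sup_n\Big\|\sum_{k=1}^n\gamma_k\omega_{k-1}\Big\|_{L^p}<\infty.
\end{equation}
Now sum \eqref{eq:tele} over $n<k\le2n$ only. By \eqref{eq:Nmom} and \eqref{eq:Umom},
\[
\gamma_{2n}^2\,\E\Big[\Big(\sum_{k=n}^{2n-1}\omega_k\Big)^2\Big]\le C\big(\E[U_n^2]+n^{2-4a}+n^{1-2a-\chi}+n^{1-aq}\big)\le Cn^{-\chi}.
\]
As $a-\chi/2>0$, adding up dyadic blocks yields
\begin{equation}\label{eq:sum2}
\Big\|\sum_{k=0}^{n-1}\omega_k\Big\|_{L^2}\le Cn^{a-\chi/2}.
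\end{equation}
Estimating whole blocks, rather than each $\|\omega_k\|_{L^2}$, is what lets us work with any $p>2$.

\medskip
\noindent\emph{Step 4: Linearisation.} Let
\[
e_k=\frac{z^{k-1}-z^k}{\gamma_k},\qquad J(z)=\diag(1,y),\qquad M=\diag(1,\kappa(y^\star)y^\star).
\]
By Lemma~\ref{lem:env}(ii), $|e_k|\le CY_k$. Fix a small $r>0$. If $|z^{k-1}-z^\star|\le r$ and $\gamma_kY_k\le r$, neither constraint is active in \eqref{eq:smd}, because $z^\star$ is interior. Expanding the exponential then gives $|e_k-J(z^{k-1})T(z^{k-1},X^k)|\le C\gamma_kY_k^2$. Otherwise this difference is at most $CY_k$. In all cases,
\begin{equation}\label{eq:e}
\big|e_k-J(z^{k-1})T(z^{k-1},X^k)\big|\le C\big(\gamma_kY_k^2+Y_k\omega_{k-1}\big).
\end{equation}
Also $|J(z)\bar T(z)-MA(z-z^\star)|\le C\omega(|z-z^\star|)$ on $\cZ$. Near $z^\star$ this follows from (B) and the Lipschitz continuity of $\kappa$. Away from $z^\star$ it holds because $J\bar T$ is bounded. With $\hat e_k=e_k-\E[e_k|\cF_{k-1}]$, we deduce
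\begin{equation}\label{eq:lin}
MA(z^{k-1}-z^\star)=e_k-\hat e_k+\varrho_k,\qquad|\varrho_k|\le C(\gamma_k+\omega_{k-1}),\qquad\|\hat e_k\|_{L^p}\le C.
\end{equation}

We now identify the noise. For each coordinate, consider the right partial derivative minus the left one of the convex map $z\mapsto L(\xi,-\langle y,X\rangle)$ at $z^\star$. It is nonnegative, and its mean is zero by monotone convergence and the differentiability of $f$. So this map is a.s.\ differentiable at $z^\star$, and a.s.\ $G(z,X)\to G(z^\star,X)$ as $z\to z^\star$ \cite[Theorems~25.2 and~24.5]{Rock}. Now $z^{k-1}\to z^\star$ a.s.\ by Theorem~\ref{thm:L1}, and $X^k$ is independent of $z^{k-1}$. Hence \eqref{eq:e} shows that $e_k-M\nabla H(z^\star,X^k)\to0$ in probability. This sequence is bounded in $L^p$, so it tends to $0$ in $L^2$. Since $\E[\nabla H(z^\star,X)]=0$, conditional centring and orthogonality give
\begin{equation}\label{eq:noise}
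\Big\|\sum_{k=1}^n\big(\hat e_k-M\nabla H(z^\star,X^k)\big)\Big\|_{L^2}=o(\sqrt n).
\end{equation}

Summing \eqref{eq:lin}, we obtain
\begin{equation}\label{eq:rep}
n\,MA(\tilde z^n-z^\star)=-\sum_{k=1}^n\hat e_k+\cR_n,\qquad\cR_n=\sum_{k=1}^n(e_k+\varrho_k).
\end{equation}
Summation by parts in $\sum_ke_k$ shows that
\begin{equation}\label{eq:R}
|\cR_n|\le C\Big(n^{1-a}+n^a|z^n-z^\star|+\sum_{k=1}^{n-1}k^{a-1}|z^k-z^\star|+\sum_{k=0}^{n-1}\omega_k\Big).
\end{equation}

\medskip
\noindent\emph{Step 5: Proof of (ii).} For $j\le k$, let $\Omega_{j,k}=\{U_i\le1\text{ for }j\le i\le k\}$, and let $\Omega_j=\bigcap_{k\ge j}\Omega_{j,k}$. By \eqref{eq:Usize} and \eqref{eq:N}, the numbers $x_k=\E[U_k\one_{\Omega_{j,k}}]$ satisfy $x_k\le(1-c\gamma_k)x_{k-1}+C\gamma_k^2$ for $k>j$. Thus $x_k=O(k^{-a})$ by \eqref{eq:chung}. Since $\omega_k\le|z^k-z^\star|^2\le CU_k$, the bound \eqref{eq:R} gives, for fixed $j$,
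\[
\E\big[|\cR_n|\one_{\Omega_j}\big]=O(n^{1-a}+n^{a/2})=o(\sqrt n).
\]
As $U_k\to0$ a.s., $\P(\Omega_j)\to1$ when $j\to\infty$. Hence $\cR_n/\sqrt n\to0$ in probability. By \eqref{eq:noise} and \eqref{eq:rep},
\begin{equation}\label{eq:bahadur}
\sqrt n(\tilde z^n-z^\star)+\frac1{\sqrt n}\sum_{k=1}^nA^{-1}\nabla H(z^\star,X^k)\longrightarrow0
\end{equation}
in probability. The classical central limit theorem proves (ii).

\medskip
\noindent\emph{Step 6: Proof of (i) and (iii).} Let $t\ge1$ and $z\in\cZ$ with $y\ge y^0/t$. Using (B) when $|z-z^\star|\le r$ and \eqref{eq:lip} otherwise, we get
\begin{equation}\label{eq:gap}
\Delta(z)\le C|z-z^\star|^2+\one_{\{|z-z^\star|>r\}}\log t.
\end{equation}
Both averages give positive weight to $z^0$. So \eqref{eq:gap} applies to $\bar z^n$ with $t=S_n/\gamma_1$, and to $\tilde z^n$ with $t=n$.

Multiplying \eqref{eq:lin} by $\gamma_k$ and summing gives
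\[
S_n\,MA(\bar z^n-z^\star)=z^0-z^n-\sum_{k=1}^n\gamma_k\hat e_k+\sum_{k=1}^n\gamma_k\varrho_k.
\]
The right side is bounded in $L^p$ by \eqref{eq:Usize}, \eqref{eq:Umom}, \eqref{eq:burk} and \eqref{eq:sum1}. By \eqref{eq:gap} and Markov's inequality,
\[
\E[\Delta(\bar z^n)]\le CS_n^{-2}+CS_n^{-p}\log(S_n/\gamma_1)\le CS_n^{-2}.
\]

For the plain average, we insert \eqref{eq:Usize}, \eqref{eq:Umom} and \eqref{eq:sum2} into \eqref{eq:R}. Since $1-a\le a-\chi/2$, this gives $\|\cR_n\|_{L^2}\le Cn^{a-\chi/2}$. Equivalently,
\[
\E\big[|\cR_n/n|^2\big]\le Cn^{-\vartheta},\qquad\vartheta=\chi+2-2a=\min\{p(1-a),\ 2a,\ 2-a,\ 1+a(q-2)\}.
\]
Also $\|\sum_{k\le n}\hat e_k\|_{L^p}\le C\sqrt n$ by \eqref{eq:burk}. It follows from \eqref{eq:rep} that
\begin{equation}\label{eq:tail}
\E\big[|\tilde z^n-z^\star|^2\big]\le C(n^{-1}+n^{-\vartheta}),\qquad\P(|\tilde z^n-z^\star|>r)\le C(n^{-p/2}+n^{-\vartheta}).
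\end{equation}
The number $p/2$ and the last three entries in $\vartheta$ exceed $1$. So \eqref{eq:gap} and \eqref{eq:tail} prove the second bound in (i).

Suppose now that $a<1-1/p$, so that $\vartheta>1$. Then \eqref{eq:bahadur} holds in $L^2$. Its normalised i.i.d.\ sum is bounded in $L^p$, so $n|\tilde z^n-z^\star|^2$ is uniformly integrable and the second moments converge. By \eqref{eq:tail}, $n\log n\;\P(|\tilde z^n-z^\star|>r)\to0$. Hence $n\Delta(\tilde z^n)$ is uniformly integrable by \eqref{eq:gap}. By (ii) and Taylor's formula, it converges in law to $\frac12\langle A\mathcal G,\mathcal G\rangle$ with $\mathcal G\sim\mathcal N(0,A^{-1}\Sigma A^{-1})$. The mean of this limit is $\frac12\tr(A^{-1}\Sigma)$, which proves (iii). \qed

\subsection{The threshold: proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

By Section~\ref{sec:examples}, (B) holds, and (A$_p$) holds for every $2<p<\nu$. Theorem~\ref{thm:fast}, with $p$ close to $\nu$, gives (ii) and the upper bounds in (iii). For the weights we use $\|\tilde u^n-u^\star\|_1^2\le C\Delta(\tilde z^n)$.

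\medskip
\noindent\emph{Step 1: One large loss.} The density of $X$ is at least $c(1+|\cdot|)^{-\nu-d}$. Integrating over the cube $[-2x,-x]^d$ shows that the event $E_x=\{\max_iX_i^1\le-x\}$ has probability at least $cx^{-\nu}$ for $x\ge1$. If also $x\|y^0\|_1>\xi^0$, then on $E_x$ the loss $-\langle y^0,X^1\rangle$ exceeds $\xi^0$, so that $G_i(z^0,X^1)\ge x$ for $1\le i\le d$. The rescaling in \eqref{eq:smd} never increases a coordinate. Therefore
\[
y^1\le y^0\exp\big(\gamma_1-\gamma_1\kappa(y^0)x\big)\qquad\text{on }E_x.
\]
This gives $\E[\kappa(y^1)^{-t}]\ge c_tx^{-\nu}\exp(t\gamma_1\kappa(y^0)x)$ for some $c_t>0$ and all large $x$, which proves (i).

\medskip
\noindent\emph{Step 2: Slow recovery.} Put $Y_k'=1+\|X^k\|_\infty/(1-\alpha)$. Then $y^k\le y^{k-1}\exp(\gamma_kY_k')$ for every $k$. By Markov's inequality, the event
\[
E_n'=\Big\{\sum_{k=2}^n\gamma_kY_k'\le2S_n\E[Y_1']\Big\}
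\]
has probability at least $1/2$. It is independent of $X^1$. Take $x=C_3S_n$, with $C_3$ a sufficiently large constant. For large $n$, on $E_x\cap E_n'$,
\[
y^k\le e^{-S_n}y^0\le n^{-2}y^0\quad(1\le k\le n),\qquad\text{hence}\qquad y^0\le n\tilde y^n\le(1+1/n)\,y^0.
\]
This event has probability at least $cn^{-\nu(1-a)}$. On it, \eqref{eq:growth} gives $\Delta(\tilde z^n)\ge\log n-C$, and $\tilde u^n$ is within $C/n$ of $y^0/\|y^0\|_1$. Thus, for large $n$,
\[
\E[\Delta(\tilde z^n)]\ge c\,n^{-\nu(1-a)}\log n,
\]
and $\E\|\tilde u^n-u^\star\|_1^2\ge cn^{-\nu(1-a)}$ if $y^0$ is not proportional to $y^\star$. Since $\nu(1-a)\le1$ when $a\ge1-1/\nu$, this proves (iii), including the case of equality. \qed

\end{document}
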